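\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\XX}{\textsc{Alrite}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PEHE}{\mathrm{PEHE}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\htau}{\hat\tau}
\newcommand{\hL}{\hat L}

\begin{document}

\title{Mirror Twins Generalize:\\ Sharp Out-of-Sample Guarantees for Asymmetrical Latent Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of the Conditional Average Treatment Effect (CATE) are trained on one sample and applied to other individuals. Lacombe and Sebag bound the error (PEHE) of their \XX\ approach by a weighted factual error plus the latent distances between samples and their mirror twins, but only on the training sample. This paper shows that the same quantities bound the \emph{population} PEHE of a pipeline, up to universal constants and a remainder of order $(\text{description length of the embedding}+\log n)/n$. The bound involves no dimension, no overlap constant and no capacity term for the outcome models. The critical constant in front of the within-sample error is determined: it is the root $5.3566\ldots$ of $C=2(1+\log C)$. When two pipelines are aggregated by the propensity score, a small loss $\xi$ certifies a population error of order $1/\log(1/\xi)$, and this order is exact. A refitting step with no hyper-parameter restores the linear guarantee. With $k$ twins per sample, the leading constant approaches one and the noise floor is divided by $k$.
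\end{abstract}

\section{Introduction}

In the potential outcome framework \cite{rubin}, each individual has two outcomes, $Y^0$ and $Y^1$, of which only one is ever seen. A model of the treatment effect must therefore extrapolate twice: from the observed outcome to the counter-factual one, and from the individuals in the dataset to new ones.

Lacombe and Sebag \cite{ls} address the first extrapolation. They map the samples to a latent space and associate each one with its \emph{mirror twin}, the nearest sample from the other treatment arm. Their main theorems bound the error on the training sample by two terms: a factual error, weighted by how often each sample serves as a twin, and the distances to the twins. These terms make up the training loss of their method, \XX. As they point out, their guarantee for \XX\ does not carry over directly to new individuals.

The usual way to handle the second extrapolation is to add a capacity term. For Lipschitz outcome models, such a term is governed by the covering numbers of the latent space, and it can be much larger than the loss.

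The main claim of this paper is that no such term is needed, because the twin distances already pay for the second extrapolation. Write $\xi$ for the within-sample bound plus a remainder that is $O(\log n/n)$ for fixed embeddings. For small $\xi$ we obtain the following.
\begin{center}
\begin{tabular}{lll}
\hline
Estimate & Population PEHE & \\
\hline
one pipeline & $O(\xi)$ & Theorem \ref{th:transfer}, Corollary \ref{cor:one}\\
two pipelines, refitted & $O(\xi)$ & Theorem \ref{th:refit}\\
two pipelines, aggregated by the true propensity & $\Theta(1/\log(1/\xi))$ at worst & Theorems \ref{th:mix} and \ref{th:lower}\\
\hline
\end{tabular}
\end{center}
The first two lines are the out-of-sample versions of Theorems 1 and 2 of \cite{ls}. The third shows that the difficulty noted in \cite{ls} is real, and measures it.

Section \ref{sec:sota} reviews related work. Section \ref{sec:main} states and discusses the guarantees, and Section \ref{sec:lower} shows that they are tight. The paper ends with some perspectives.

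\paragraph*{Notations.}
The dataset consists of $n\ge2$ independent copies $(x_i,t_i,y_i)$ of $(X,T,Y)$, with $n_t$ samples in arm $t\in\{0,1\}$. We write $\mu^t(x)=\EE[Y^t|X=x]$, $\eta(x)=\PP(T=1|X=x)$ and $\varepsilon_i=y_i-\mu^{t_i}(x_i)$. For a function $g$, which may depend on the data, $\EE g$ is its mean at a new individual and $\EE_ng$ its mean over the dataset. We say that $g$ is \emph{$\Lambda$-Lipschitz in} an embedding $\phi$ if $|g(x)-g(x')|\le\Lambda\|\phi(x)-\phi(x')\|$ for all $x,x'$. Logarithms are natural, $z_+=\max(z,0)$, and $\log_+z=(\log z)_+$.

\paragraph*{Assumptions.}
As in \cite{ls}, we assume conditional exchangeability, positivity and SUTVA. The propensity $\eta$ may come arbitrarily close to $0$ and $1$. Two further conditions are used to leave the sample.
\begin{itemize}
\item \textsc{Bounded effect}: $\mu^1-\mu^0$ takes values in a known interval $\mathcal I$, of length $1$ after rescaling.\footnote{Some such condition is unavoidable. Otherwise a remote region of mass $n^{-2}$, which is typically not sampled, could carry an arbitrarily large error.}
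\item \textsc{Family of embeddings}: the pair $(\phi_0,\phi_1)$ of embeddings belongs to a countable family $\Phi$ with a prior $\pi$, both fixed before the data are seen. The pair itself may be learned on the dataset.
\end{itemize}
For a confidence parameter $\delta\in(0,1)$, set
\[
\Delta=\frac1n\log\frac{n}{\delta\,\pi(\phi_0,\phi_1)} .
\]
For embeddings stored on $b$ bits, one may take $\pi=2^{-b}$. For embeddings learned on separate data, $\pi=1$. The outcome models do not enter $\Delta$.

\paragraph*{Quantity of interest and performance metric.}
The CATE is $\tau=\mu^1-\mu^0$. The error of an estimate $f$ is its population, or out-of-sample, Precision in Estimation of Heterogeneous Effect, $\PEHE(f)=\EE(f-\tau)^2$.

\section{State of the art}\label{sec:sota}

\subsection{Bounds based on distributional distances}
Shalit et al.\ \cite{shalit} bound the population PEHE by the population factual errors plus an integral probability metric between the two latent distributions, for an invertible embedding. Johansson et al.\ \cite{joh22} add sample weights and give finite-sample versions, with terms that grow with the pseudo-dimension of the model class and the second moment of the weights.

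\subsection{Bounds based on neighbors}
Distances to nearest neighbors in the other arm appear in the within-sample analysis of Johansson et al.\ \cite{joh16}. Counts of how often a unit is used as a match are central to the theory of matching estimators \cite{ai}. The bounds of \cite{ls}, recalled in Section \ref{sec:overview}, combine the two. PairNet \cite{pairnet} bounds the PEHE by a population loss on pairs, an integral probability metric and a neighbor distance. Matching on held-out data is used to assess a fitted CATE model in \cite{ght}, and to build an asymptotic goodness-of-fit test in \cite{mate}.

\subsection{Other approaches}
Generalization bounds for Lipschitz models rely on covering numbers or doubling dimension \cite{lb,gkk}, or on a partition chosen in advance \cite{xm,hou}. The closest in spirit to our work is that of Maurer \cite{maurer}. He extends to metric spaces the Good--Turing principle \cite{good} that isolated samples reveal the unseen mass. He also bounds the Wasserstein error of the empirical measure by the size of a net of the sample, and shows that the unseen mass controls smooth losses that vanish on the sample.

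\subsection{Discussion}
None of these results bounds the population PEHE by the empirical loss of \cite{ls}. Combining that loss with a net or partition bound can also lose a great deal. Suppose that a randomized trial is spread evenly over $n/(8\log n)$ well separated latent points. With high probability all twin distances vanish. Yet a fine net has about $n/(8\log n)$ elements, so a remainder based on its size decays only logarithmically. The remainder in Theorem \ref{th:transfer} below is $O(\log n/n)$ on this instance.

\section{Out-of-sample guarantees from mirror twins}\label{sec:main}

\subsection{Intuition}
A Lipschitz error function can be small on the sample and large on the population only if some latent regions are under-represented in the sample. Consider a small region that should receive $\lambda$ samples. It receives fewer than $\lambda/C$ with probability roughly $\exp\{-\lambda(1-\frac{1+\log C}{C})\}$. This accident cannot be seen in the data.

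A second accident can be seen. One of the two arms expects at most $\lambda/2$ samples in the region, so it is absent with probability at least about $e^{-\lambda/2}$. The samples of the other arm then have distant twins. The visible accident is the more frequent one as soon as $C>C^*$, where
\[
C^*=5.3566\ldots\quad\text{is the solution of }C=2(1+\log C)\text{ in }(1,\infty).
\]
The difficulty is that a general latent space is not divided into such regions: neighborhoods overlap, and one sample can be the twin of all the samples in the other arm. The proof builds regions on which the two accidents can be compared independently.

\subsection{Overview of the setting}\label{sec:overview}

\subsubsection{Pipelines and counter-factualizability}
Following \cite{ls}, a pipeline $\mathcal P_s=(\phi_s,h_s^0,h_s^1)$ consists of an embedding and two outcome models. Its CATE estimate $\htau_s$ is $(h_s^1-h_s^0)\circ\phi_s$, which we clip to $\mathcal I$. Clipping increases neither errors nor Lipschitz constants. Pipeline $\mathcal P_0$ serves the control samples and $\mathcal P_1$ the treated ones. A single pipeline is the case $\mathcal P_0=\mathcal P_1$.

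The pipelines are \emph{admissible} if $(\phi_0,\phi_1)\in\Phi$, if $\mu^0$ and $\mu^1$ are $L$-Lipschitz in both embeddings, and if the $h_s^t$ are $\hL$-Lipschitz, where $L+\hL>0$. These Lipschitz conditions are the hypotheses of \cite{ls}.

Let $D_{i,k}$ be the distance, measured through $\phi_{t_i}$, from sample $i$ to its $k$-th nearest sample in the other arm ($+\infty$ if there is none). The nearest one is the mirror twin of $i$, and $w_j$ counts the samples whose twin is $j$. Ties are broken by index. Set
\[
\bar D^2=\frac1n\sum_{i=1}^nD_{i,1}^2,\qquad
\Gamma_k=\frac1n\sum_{i=1}^n\min\{1,\Lambda^2D_{i,k}^2\},
\]
where the Lipschitz constant $\Lambda$ is specified in each statement. Statements involving $\bar D$ or $w_j$ concern datasets in which both arms are present.

\subsubsection{The within-sample bounds}
Let $e_{i,s}=h_s^{t_i}\circ\phi_s(x_i)-y_i$ be the factual residuals, let $\kappa_Y=\sum_i(1+w_i)\varepsilon_i^2$, and define
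\[
\PEHE_n=\frac1n\sum_i\big(\htau_{t_i}(x_i)-\tau(x_i)\big)^2 .
\]
For a single admissible pipeline, Theorem 1 of \cite{ls} gives\footnote{This is the inequality that their proof establishes. The printed statement has $y_i$ in place of $\mu^{t_i}(x_i)$, and covariate distances in place of latent ones.}
\begin{equation}\label{eq:M1}
\PEHE_n\le M_1:=\frac4n\sum_i(1+w_i)\big(h^{t_i}\circ\phi(x_i)-\mu^{t_i}(x_i)\big)^2+4(L^2+\hL^2)\bar D^2 .
\end{equation}
For two admissible pipelines, let $\bar\tau_i=(1-t_i)(h_0^1\circ\phi_0(x_i)-y_i)+t_i(y_i-h_1^0\circ\phi_1(x_i))$. Theorem 2 of \cite{ls} gives
\begin{equation}\label{eq:M2}
\frac1n\sum_i\big(\bar\tau_i-\tau(x_i)\big)^2\le M_2:=\frac5n\Big(\sum_iw_ie_{i,1-t_i}^2+\kappa_Y\Big)+5(L^2+\hL^2)\bar D^2 .
\end{equation}

\subsection{Algorithm}
The estimates $\bar\tau_i$ use $t_i$ and $y_i$, so they are not available for a new individual. \XX\ predicts instead with
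\[
\htau_{\hat\eta}=(1-\hat\eta)\htau_0+\hat\eta\,\htau_1,
\]
where $\hat\eta$ estimates the propensity. We state our results for $\htau_\eta$. They extend to $\htau_{\hat\eta}$ through
\[
\sqrt{\PEHE(\htau_{\hat\eta})}\le\sqrt{\PEHE(\htau_\eta)}+\|(\hat\eta-\eta)(\htau_1-\htau_0)\|_{L^2}.
\]

We also consider a \emph{refitted} estimate, in the spirit of the second stage of the X-learner \cite{kunzel}. For $f:\mathcal X\to\mathcal I$, let $\Lip(f)$ be the smallest constant for which $f$ is Lipschitz in both embeddings. Among the functions with $\Lip(f)<\infty$, let $\tau^\dagger$ minimize, to within $1/n$,
\[
\mathcal L^\dagger(f)=\frac1n\sum_i\big(f(x_i)-\bar\tau_i\big)^2+\Lip(f)^2\bar D^2 .
\]
This step needs no propensity model, no hyper-parameter and no knowledge of $L$.

\subsection{Formal guarantees}
The proofs are in Appendix \ref{app}. Every statement holds for every distribution satisfying the assumptions. The constants $K$ depend on $C$ only, and they are universal when no $C$ appears. The first theorem transfers any Lipschitz error from the sample to the population.

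\begin{theorem}\label{th:transfer}
For every $C>C^*$ there is a constant $K$ such that the following holds with probability at least $1-\delta$. For all $(\phi_0,\phi_1)\in\Phi$, all $1\le k\le n$, all $\Lambda>0$, and all $g:\mathcal X\to[0,1]$ that are $\Lambda$-Lipschitz in both $\phi_0$ and $\phi_1$,
\begin{equation}\label{eq:transfer}
\EE g^2\le C\,\EE_ng^2+K(\Gamma_k+\Delta).
\end{equation}
For $1<C\le C^*$, the same holds with $Ke^{-k/K}$ added to the right-hand side.
\end{theorem}

Since the statement is uniform in $g$, the outcome models may be trained on the same data in any way. Taking $g=|\htau-\tau|$ gives the out-of-sample version of \eqref{eq:M1}.

\begin{corollary}\label{cor:one}
With probability at least $1-\delta$, every admissible single pipeline satisfies
\[
\PEHE(\htau)\le K(M_1+\Delta).
\]
\end{corollary}

The second theorem is the out-of-sample version of \eqref{eq:M2}.

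\begin{theorem}\label{th:refit}
With probability at least $1-\delta$, every admissible pair of pipelines satisfies
\[
\PEHE(\tau^\dagger)\le K(M_2+\Delta).
\]
\end{theorem}

The propensity aggregate behaves differently. The error of $\htau_1$ is Lipschitz in $\phi_1$ only, and in that space the loss records only the twin distances of treated samples. A region with many controls and no treated sample therefore leaves no trace. A weaker guarantee survives.

\begin{theorem}\label{th:mix}
For every $C>1$ there is a constant $K$ such that the following holds with probability at least $1-\delta$. For every admissible pair of pipelines and all $1\le k\le n$, with $\Lambda=2(L+\hL)$ and $\xi=\Gamma_k+\Delta$,
\[
\PEHE(\htau_\eta)\le C\,\PEHE_n+K\Big(\xi+\frac1{k+\log_+(1/\xi)}\Big).
\]
\end{theorem}

It remains to express these bounds through observable quantities. Neither $M_1$ nor $M_2$ is observable, and $M_2$ does not fall below the noise level. Both defects are removed by using several twins, an extension suggested in the conclusion of \cite{ls}.

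For $k\le\min(n_0,n_1)$, let $J_i^t$ be the $k$ samples of arm $t$ nearest to $i$ through $\phi_{t_i}$, where $i$ comes first in its own arm. Let $d_i^t$ be the largest of these $k$ distances, and set
\begin{align*}
F_k&=\frac1n\sum_i\Big(\frac1k\sum_{j\in J_i^1}e_{j,t_i}-\frac1k\sum_{j\in J_i^0}e_{j,t_i}\Big)^2,
&G_k&=\frac1n\sum_{i,t}(d_i^t)^2,\\
\kappa_k&=\frac1n\sum_{i,t}\Big(\frac1k\sum_{j\in J_i^t}\varepsilon_j\Big)^2,
&\omega_k&=\frac1k\max_j\#\{i:j\in J_i^{t_j}\}.
\end{align*}

\begin{corollary}\label{cor:k}
Admissible pipelines always satisfy
\begin{equation}\label{eq:within}
\sqrt{\PEHE_n}\le\sqrt{F_k}+\sqrt{2\kappa_k}+(L+\hL)\sqrt{2G_k}.
\end{equation}
Assume further that $\EE[e^{z\varepsilon_i}|x_i,t_i]\le e^{\sigma^2z^2/2}$ for all real $z$. Then for every $C>1$, with probability at least $1-2\delta$, all admissible pipelines and all $k\le\min(n_0,n_1)$ satisfy
\begin{equation}\label{eq:obs}
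\PEHE(\htau_\eta)\le C\,F_k+K\Big((L+\hL)^2G_k+\frac{1+\sigma^2}{k}+(1+\sigma^2\omega_k)\Delta\Big).
\end{equation}
For a single pipeline, $\htau_\eta=\htau$ and the propensity plays no role.
\end{corollary}

\subsection{Discussion}
A first point concerns the training loss. For $k=1$ we have $\kappa_1=\kappa_Y/n$, $G_1=\bar D^2$ and $F_1\le\frac2n\sum_i(e_{i,t_i}^2+w_ie_{i,1-t_i}^2)$. By \eqref{eq:within} and the Cauchy--Schwarz inequality, $\PEHE_n$ is at most $8M$, where
\[
M=\frac1n\sum_i\big(e_{i,t_i}^2+w_ie_{i,1-t_i}^2\big)+(L^2+\hL^2)\bar D^2+\frac{\kappa_Y}n .
\]
Likewise $\Gamma_1\le8M$ for $\Lambda=2(L+\hL)$. With the hyper-parameters $\beta=1$ and $\alpha\ge L^2+\hL^2$ in the losses of \cite{ls}, we have $M\le\mathcal L(\mathcal P_0)+\mathcal L(\mathcal P_1)+\kappa_Y/n$. Since $M_2\le5M$, the training loss thus certifies a population error $O(M+\Delta)$ after refitting. Without refitting, it certifies $O(1/\log\frac1{M+\Delta})$ when $M+\Delta\le1/2$.

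A second point concerns rates. Suppose that all embeddings map to $[0,1]^d$, and that the measures $\PP(\phi_s(X)\in\cdot\,,T=t)$ have densities between two fixed positive constants. Cut the cube into sub-cubes whose volume is a large constant times $k/n$. If $n\Delta\le k=o(n)$, Chernoff's bound shows that, with probability at least $1-\delta$, every sub-cube holds between $k$ and $O(k)$ samples of each arm. Then $G_k=O((k/n)^{2/d})$ and $\omega_k=O(1)$. For fixed $L,\hL,\sigma$ and $k\asymp n^{2/(d+2)}$, the remainder in \eqref{eq:obs} is $O(n^{-2/(d+2)}+\Delta)$. The first term is the minimax rate of Lipschitz regression in the latent dimension \cite{stone}.

The results have three limitations. First, as in \cite{ls}, the embeddings must retain the information on the outcomes, and this assumption is not verified by the bounds. Second, the constant $K$ is large and has not been optimized: the proof of \eqref{eq:transfer} gives for instance $(C,K)=(33,3200)$. Third, we make no claim that refitting is efficient for general networks. Being Lipschitz in both embeddings means being Lipschitz for the shortest-chain distance on $\mathcal X$, where each step may use either embedding. Refitting is a quadratic program in $n+1$ variables followed by a Lipschitz extension, provided that this distance can be evaluated.

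\section{Worst-case validation}\label{sec:lower}
No experiments are reported. The guarantees are instead compared with explicit instances.

\subsection{Instances}\label{sec:inst}
In both instances $Y^0=Y^1=0$ and $\mathcal I=[0,1]$. The embeddings are fixed and one-dimensional. A \emph{site} $U$ is uniform on $\{1,\dots,n'\}$, where $n'=\lfloor n/\lambda\rfloor$. Every $[0,1]$-valued function of the site extends to a $1$-Lipschitz function on $\RR$, so we may take $L=0$ and $\hL=1$.
\begin{itemize}
\item \emph{Balanced instance.} Here $X=U$, $\eta=1/2$, and there is a single pipeline with $\phi(X)=U$.
\item \emph{Unbalanced instance.} Here $X=(U,B)$, where $B$ is an independent Bernoulli variable of mean $1/\lambda$ and $\lambda\ge3$. The propensity is $1/2$ if $B=1$ and $1/\lambda$ otherwise. The embeddings are $\phi_0=0$ and $\phi_1(X)=U$.
\end{itemize}

\subsection{Results}
\begin{theorem}\label{th:lower}
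Fix $k\ge1$ and $\delta\in(0,1)$. Each statement below holds with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $C<C^*$ and let $K$ be arbitrary. In the balanced instance with a suitable $\lambda$, there is an admissible pipeline whose error $g=|\htau-\tau|$ violates \eqref{eq:transfer}.
\item[(b)] Let $\xi\in(0,1)$. In the unbalanced instance with $\lambda=4(k+\log(1/\xi))$, there are admissible pipelines with zero residuals, $\PEHE_n=0$ and $\Gamma_k+\Delta\le\xi$, such that
\[
\PEHE(\htau_\eta)\ge\frac1{80\,(k+\log(1/\xi))}.
\]
\item[(c)] In the unbalanced instance with $\lambda=4\log n$, there are admissible pipelines with $M=M_2=0$ and $\PEHE(\htau_\eta)\ge1/(80\log n)$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}
Part (a) shows that the threshold $C^*$ in Theorem \ref{th:transfer} is exact, and part (b) that the last term in Theorem \ref{th:mix} has the right order. In part (c), refitting the same pipelines gives an error $O(\log n/n)$ by Theorem \ref{th:refit}. These statements concern what the loss can certify. They do not say that an optimizer would return such pipelines.

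The linear dependence on $\Gamma_1$ and on $\frac1n\log\frac1\pi$ cannot be improved either. Take $\eta=1/2$, put mass $1/n$ on each of $m\le n/2$ sites, and put the remaining mass on one further site. Let $g$ be the indicator of those among the $m$ sites that are not observed. Then $\EE_ng^2=0$, while $\EE g^2$ has mean at least $m/(4n)$. With the identity embedding, $\Gamma_1$ has mean at most $m/n+2(3/4)^n$. Alternatively, let $\Phi$ consist of the $2^m$ indicators of subsets of the $m$ sites, with the uniform prior. Then $g$ is itself an embedding, for which $\log(1/\pi)=m\log2$ and $\Gamma_1=0$ whenever both arms are present.

\section{Conclusion}
Twin distances were introduced to control counter-factual prediction on the training sample. We have shown that they also control generalization, in any dimension and without quantitative overlap. For one pipeline, the within-sample bound of \cite{ls} holds on the population up to a constant and the cost of describing the embedding. For two pipelines the same is true after refitting, while propensity aggregation has an exactly logarithmic guarantee.

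Several questions remain. One is to reduce $K$ enough for the bounds to be numerically useful on small benchmarks. Another is whether \eqref{eq:transfer} holds at $C=C^*$. A third is to find a refitting step with the same guarantee that uses only distances to the training samples.

\appendix
\section{Proofs}\label{app}

\subsection{Two lemmas}
The first lemma is a Vitali-type selection argument, applied to neighborhoods of edges.

\begin{lemma}\label{lem:cells}
Let $H$ be a finite bipartite graph and let $k\ge1$. The vertices of $H$ can be partitioned into cells such that any two vertices of a cell are at distance at most $7$ in $H$, and each cell $A$ is of one of two types:
\begin{enumerate}
\item[(i)] $A$ is a single vertex of degree less than $k$;
\item[(ii)] $|A|\ge k$, and $A$ contains two adjacent vertices, called its anchors, together with all their neighbors.
\end{enumerate}
In case (ii), one of the anchors has degree at most $|A|/2$.
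\end{lemma}

\begin{proof}
For each vertex $u$ of degree at least $k$, choose a neighbor $u'$, and let $Q_u$ be the union of the neighborhoods of $u$ and $u'$. This set contains $u$ and $u'$ and has at least $k$ elements. Select a maximal pairwise disjoint family of these sets. Each selected $Q_u$ starts a cell with anchors $u,u'$.

Let $v$ be a vertex of degree at least $k$ outside the selected sets. By maximality, $Q_v$ meets a selected $Q_u$. Add $v$ to one such cell. Every vertex of $Q_v$ is within distance $2$ of $v$, so $v$ is within distance $3$ of an anchor. Distances within a cell are therefore at most $3+1+3$. The remaining vertices have degree less than $k$ and form the cells of type (i).

Since $H$ is bipartite, the neighborhoods of the two anchors are disjoint subsets of $A$. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $Z$ be a real random variable, let $W$ be a random variable in $\{0,1\}$, and let $0<\gamma\le1$. Then
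\[
\EE e^{\gamma Z_+-W}\le1-\tfrac12\PP(W=1)+\gamma\,\EE e^Z .
\]
\end{lemma}

\begin{proof}
Write $e^{\gamma Z_+-W}=e^{-W}+e^{-W}(e^{\gamma Z_+}-1)$. The first term is at most $1-W/2$. By convexity, the second is at most $\gamma(e^{Z_+}-1)\le\gamma e^Z$.
\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}}
Fix a pair of embeddings. Let $q\ge2$ be an integer, $p=1/q$, $N=qn$, $\gamma=p/2$ and $\rho\in(0,1)$. Let $a,b>0$ satisfy
\[
\theta:=(1-p)e^a+pe^{-b}<1 .
\]
Put $\zeta_k=0$ if $\theta\le\sqrt{1-p}$, and $\zeta_k=\theta^k$ otherwise. The parameters are chosen in Step 5.

\paragraph{Step 1: a pool of samples.}
We use a ghost sample \cite{vc}. Draw $N$ independent copies $(x_v,t_v)$ of $(X,T)$, called the pool. Independently, put each index in a set $S$ with probability $p$. Conditionally on $|S|=n$, the points indexed by $S$ are distributed as the dataset, and the others are independent new individuals. Since $n$ is a mode of $|S|$, we have $\PP(|S|=n)\ge1/(N+1)$.

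For $r\ge0$, let $H_r$ be the graph on the pool that joins $u$ and $v$ when
\[
t_u\ne t_v\quad\text{and}\quad\min_{s\in\{0,1\}}\|\phi_s(x_u)-\phi_s(x_v)\|\le r .
\]
These graphs are bipartite and do not depend on $S$. At most $N^2$ of them are distinct. Let $\ell(H,k)$ be the number of vertices of $S$ that have fewer than $k$ neighbors in $S$ in the graph $H$. With twin distances computed within $S$,
\begin{equation}\label{eq:lonely}
\ell(H_r,k)\le\#\{v\in S:D_{v,k}>r\}.
\end{equation}

\paragraph{Step 2: comparing the two accidents.}
Condition on the pool. Fix one of the graphs $H$, an integer $k$, and a partition given by Lemma \ref{lem:cells}, chosen by a fixed rule from $(H,k)$. For each cell put
\[
Z_A=a|A\setminus S|-b|A\cap S|,\qquad\text{so that}\quad\EE e^{Z_A}=\theta^{|A|}.
\]
For a cell of type (i), let $W_A$ indicate that its vertex is in $S$. For a cell of type (ii), take an anchor of degree at most $|A|/2$, and let $W_A$ indicate that this anchor is in $S$ while none of its neighbors is. The pair $(Z_A,W_A)$ depends only on $A\cap S$, so these pairs are independent. Moreover $\sum_AW_A\le\ell(H,k)$.

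By Lemma \ref{lem:mgf}, $\EE e^{\gamma(Z_A)_+-W_A}$ is at most $1-p/2+p\theta/2\le1$ for type (i). For type (ii) it is at most
\[
1-\frac p2(1-p)^{|A|/2}+\frac p2\theta^{|A|}\le1+\zeta_k .
\]
There are at most $N$ cells, so
\[
\EE\exp\Big\{\gamma\sum_A(Z_A)_+-\ell(H,k)-N\zeta_k\Big\}\le1 .
\]
Let $R$ be the maximum of the expression in braces over the graphs $H_r$ and over $1\le k\le n$. Summing over these choices, averaging over the pool and conditioning on $|S|=n$ gives
\begin{equation}\label{eq:R}
\EE\big[e^R\,\big|\,|S|=n\big]\le(N+1)N^2n\le N^4 .
\end{equation}
From now on we work conditionally on $|S|=n$.

\paragraph{Step 3: level sets.}
Let $g,\Lambda,k$ be as in the theorem. For $z\in(0,1)$, take $r=\rho z/(7\Lambda)$. Along an edge of $H_r$ the function $g$ changes by at most $\Lambda r$, so it varies by at most $\rho z$ on a cell. A cell that meets $\{g>z\}$ is therefore contained in $\{g>(1-\rho)z\}$. Summing $a|A\setminus S|\le b|A\cap S|+(Z_A)_+$ over these cells gives
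\[
a\,\#\{v\notin S:g(x_v)>z\}\le b\,\#\{v\in S:g(x_v)>(1-\rho)z\}+\sum_A(Z_A)_+ .
\]
By \eqref{eq:lonely} and the definition of $R$,
\[
\gamma\sum_A(Z_A)_+\le\#\{v\in S:7\Lambda D_{v,k}/\rho>z\}+N\zeta_k+R .
\]
Combine the two inequalities and integrate against the probability density $2z$ on $(0,1)$:
\begin{equation}\label{eq:ghost}
\gamma a\sum_{v\notin S}g(x_v)^2\le\frac{\gamma b\,n}{(1-\rho)^2}\EE_ng^2+\frac{49\,n}{\rho^2}\Gamma_k+N\zeta_k+R .
\end{equation}
This holds for every pool, every $S$ of size $n$, and all $g,\Lambda,k$.

\paragraph{Step 4: removing the ghost sample.}
Keep $S$ and its points fixed, and integrate \eqref{eq:ghost} over the other points. The left-hand side becomes $\gamma a(q-1)n\,\EE g^2$. On the right-hand side only $R$ changes. It becomes a variable $\bar R$ that does not depend on $g$, $\Lambda$ or $k$.

By Jensen's inequality and \eqref{eq:R}, $\EE e^{\bar R}\le N^4$. Write $\pi=\pi(\phi_0,\phi_1)$. By Markov's inequality, $\bar R\le\log(N^4/(\delta\pi))$ except with probability $\delta\pi$. A union bound over $\Phi$ shows that, with probability at least $1-\delta$, for all embeddings and all $g,\Lambda,k$,
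\begin{equation}\label{eq:explicit}
\EE g^2\le\frac{b}{a(q-1)(1-\rho)^2}\,\EE_ng^2+\frac{2q}{a(q-1)}\Big(\frac{49}{\rho^2}\Gamma_k+q\zeta_k+\frac1n\log\frac{N^4}{\delta\pi}\Big).
\end{equation}
As $n\ge2$, the last term in the parentheses is at most $4(1+\log_2q)\Delta$.

\paragraph{Step 5: the constants.}
Take $a=a_0p$ with $a_0>0$ fixed. As $p\to0$,
\[
\theta=1-p\,(1-a_0-e^{-b})+O(p^2),\qquad\sqrt{1-p}=1-p/2+O(p^2).
\]
The first coefficient in \eqref{eq:explicit} tends to $b/a_0$ as $p,\rho\to0$.

If $C>C^*$, take $b=\log C^*$, so that $1/2-e^{-b}=b/C^*$, and take $a_0\in(b/C,b/C^*)$. For small $p$ and $\rho$, we have $\theta\le\sqrt{1-p}$, hence $\zeta_k=0$, and the first coefficient is at most $C$.

If $1<C\le C^*$, take $b$ so small that $b/C<1-e^{-b}$, and take $a_0$ strictly between these two numbers. For small $p$ and $\rho$, we have $\theta<1$ and the first coefficient is at most $C$. Finally $\zeta_k\le\theta^k\le e^{-k/K}$ for $K$ large enough. \qed

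\medskip
The choice $q=2$, $a=0.245$, $b=2$, $\rho=1/2$ satisfies $\theta\le\sqrt{1/2}$ and gives $(C,K)=(33,3200)$.

\subsection{Proofs of Corollary \ref{cor:one} and Theorem \ref{th:refit}}
We work on the event of Theorem \ref{th:transfer} with $C=6$ and take $k=1$.

For a single pipeline, $g=|\htau-\tau|$ takes values in $[0,1]$ and is Lipschitz with $\Lambda=2(L+\hL)$. By \eqref{eq:M1}, $\EE_ng^2\le M_1$ and $\Gamma_1\le8(L^2+\hL^2)\bar D^2\le2M_1$. Corollary \ref{cor:one} follows.

For two pipelines, $\Lip(\tau)\le2L$, so $\tau$ is a candidate in the refitting step. By \eqref{eq:M2} and $4L^2\bar D^2\le M_2$,
\[
\mathcal L^\dagger(\tau^\dagger)\le\mathcal L^\dagger(\tau)+1/n\le2M_2+1/n .
\]
The function $g=|\tau^\dagger-\tau|$ is Lipschitz in both embeddings with $\Lambda=\Lip(\tau^\dagger)+2L$ (if this is zero, let $\Lambda$ decrease to $0$). Furthermore,
\[
\EE_ng^2\le2\mathcal L^\dagger(\tau^\dagger)+2M_2,\qquad
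\Gamma_1\le\Lambda^2\bar D^2\le2\mathcal L^\dagger(\tau^\dagger)+2M_2 .
\]
Since $1/n\le2\Delta$, inequality \eqref{eq:transfer} gives Theorem \ref{th:refit}. \qed

\subsection{Proof of Theorem \ref{th:mix}}
Let $g_s=|\htau_s-\tau|$, which is $\Lambda$-Lipschitz in $\phi_s$. By convexity,
\[
\PEHE(\htau_\eta)\le\EE[(1-\eta)g_0^2+\eta g_1^2]=\EE[(1-T)g_0^2]+\EE[Tg_1^2].
\]
The empirical version of the right-hand side is $\PEHE_n$. We bound the second term with failure probability $\delta/2$. The first term is symmetric.

Use the pool of Step 1 with $q=2$, and build the graphs $H_r$ from $\phi_1$ alone. Let $\ell^1(H,k)$ count the \emph{treated} vertices of $S$ with fewer than $k$ neighbors in $S$. Twin distances of treated samples are measured through $\phi_1$, so \eqref{eq:lonely} holds for $\ell^1$. Take $a=\log(2-e^{-b})$, so that $(e^a+e^{-b})/2=1$. Since $b/a\to1$ as $b\to0$, we may fix $b$ and $\rho$ with $b/(a(1-\rho)^2)\le C$.

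Take the cells of Lemma \ref{lem:cells} and discard those of type (i) whose vertex is a control. Define $Z_A$ as in Step 2, but counting only the treated vertices of $A$. Then $\EE e^{Z_A}=1$. Define $W_A$ as in Step 2, but using the treated anchor in cells of type (ii). The pairs $(Z_A,W_A)$ are again independent, with $\sum_AW_A\le\ell^1(H,k)$ and $\PP(W_A=1)\ge2^{-|A|}$.

For an integer $1\le m\le N$, put $\gamma_m=2^{-m-1}$. By Lemma \ref{lem:mgf}, $\EE e^{\gamma_m(Z_A)_+-W_A}$ is at most $1$ if $|A|\le m$, and at most $e^{\gamma_m}$ in any case. Cells with $|A|>m$ are of type (ii), so there are at most $N/\max(k,m)$ of them. Hence
\[
\EE\exp\Big\{\gamma_m\sum_A(Z_A)_+-\ell^1(H,k)-\frac{\gamma_mN}{\max(k,m)}\Big\}\le1 .
\]
Let $R$ be the maximum of the expression in braces over $H$, $k$ and $m$. Then \eqref{eq:R} holds with $N^5$ in place of $N^4$. Steps 3 and 4, with all counts restricted to treated vertices, give the following. With probability at least $1-\delta/2$, for all admissible pipelines and all $k,m$,
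\[
\EE[Tg_1^2]\le C\,\EE_n[Tg_1^2]+\frac{2^{m+1}}a\Big(\frac{49}{\rho^2}\Gamma_k+\frac1n\log\frac{2N^5}{\delta\pi}\Big)+\frac2{a\max(k,m)} .
\]
The last two terms are at most a constant times $2^m\xi+1/\max(k,m)$.

Let $u=\log_+(1/\xi)$. If $u\le k$, take $m=1$, which gives at most $2\xi+2/(k+u)$. If $u>k$, take $m=\lceil u/2\rceil$, which is at most $N$ because $\xi\ge(\log2)/n$. Then $2^m\xi\le2e^{-u/2}\le2/u$ and $1/m\le2/u$, for a total of at most $8/(k+u)$. \qed

\subsection{Proof of Corollary \ref{cor:k}}
Fix $i$ and $t$. The function $h_{t_i}^t\circ\phi_{t_i}-\mu^t$ is $(L+\hL)$-Lipschitz in $\phi_{t_i}$, and it equals $e_{j,t_i}+\varepsilon_j$ at $x_j$ for each $j\in J_i^t$. Its value at $x_i$ therefore differs from $\frac1k\sum_{j\in J_i^t}(e_{j,t_i}+\varepsilon_j)$ by at most $(L+\hL)d_i^t$. Subtract the case $t=0$ from the case $t=1$ and apply Minkowski's inequality over $i$. Since clipping does not increase the error, this gives \eqref{eq:within}.

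To control $\kappa_k$ we use the inequality of Hsu, Kakade and Zhang \cite{hkz}. Let $\varepsilon$ be a random vector with $\EE e^{\langle v,\varepsilon\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, let $V$ be a fixed matrix, and let $\Sigma=V^\top V$. Then with probability at least $1-e^{-u}$,
\[
\|V\varepsilon\|^2\le\sigma^2\Big(\operatorname{tr}\Sigma+2\sqrt{u\operatorname{tr}(\Sigma^2)}+2u\|\Sigma\|\Big).
\]
As $\operatorname{tr}(\Sigma^2)\le\|\Sigma\|\operatorname{tr}\Sigma$, the right-hand side is at most $\sigma^2(2\operatorname{tr}\Sigma+3u\|\Sigma\|)$.

Condition on all $(x_i,t_i)$, and fix $k$ and the embeddings. Let $V$ be the $2n\times n$ matrix whose row $(i,t)$ averages over $J_i^t$. Then $n\kappa_k=\|V\varepsilon\|^2$ and $\operatorname{tr}\Sigma=2n/k$. The rows of $V$ sum to $1$ and its columns to at most $\omega_k$, so $\|\Sigma\|\le\omega_k$. Take $u=n\Delta$ and a union bound over $k$ and $\Phi$. With probability at least $1-\delta$, for all $k$ and all embeddings,
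\[
\kappa_k\le\sigma^2(4/k+3\omega_k\Delta).
\]
By \eqref{eq:within} and Young's inequality, $\PEHE_n\le\sqrt C\,F_k+K'(\kappa_k+(L+\hL)^2G_k)$, where $K'$ depends on $C$ only. Also $\Gamma_k\le4(L+\hL)^2G_k$. Theorem \ref{th:mix}, applied with the constant $\sqrt C$, gives \eqref{eq:obs}. \qed

\subsection{Proof of Theorem \ref{th:lower}}
We use the standard Poisson limit for occupancy counts, which follows by computing means and variances. For fixed $\lambda$, consider a function, of at most linear growth, of the numbers of control and treated samples at a site. Its average over the sites converges in probability to its expectation under independent Poisson counts of means $\lambda\PP(T=0)$ and $\lambda\PP(T=1)$.

Distinct sites are at distance at least $1$. For any $\Lambda\ge1$, $\Gamma_k$ is therefore the fraction of samples $i$ that share their image under $\phi_{t_i}$ with fewer than $k$ samples of the other arm. Since the embeddings are fixed, $\Delta\to0$.

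\paragraph{(a)}
Choose $c$ with $\max(1,C)<c<C^*$, and let $\lambda=cj$ for an integer $j$. Let $h^0=0$, and let $h^1$ be the indicator of the sites holding exactly $j$ samples. Then $g=h^1\circ\phi$ and, in probability,
\[
\EE g^2\to\varpi:=e^{-\lambda}\frac{\lambda^j}{j!},\qquad
\EE_ng^2\to\frac\varpi c,\qquad
\Gamma_k\to\varpi':=\PP\big(\Poi(\lambda/2)<k\big).
\]
As $j\to\infty$, Stirling's formula gives
\[
\log\varpi=-\lambda\Big(1-\frac{1+\log c}c\Big)+O(\log\lambda),\qquad
\log\varpi'=-\frac\lambda2+O(\log\lambda).
\]
Since $1<c<C^*$, we have $(1+\log c)/c>1/2$, so $\varpi/\varpi'\to\infty$. Fix $j$ with $(1-C/c)\varpi>K\varpi'$. Then \eqref{eq:transfer} fails with probability tending to $1$.

\paragraph{(b) and (c)}
Let $h_1^1$ be the indicator of the sites with no treated sample, and let the other three outcome models vanish. All residuals $e_{i,s}$ are zero, and so are $\PEHE_n$ and $\kappa_Y$. Note that $\PP(T=1)\le3/(2\lambda)\le1/2$.

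The fraction of sites with no treated sample has mean at least $(1-\frac3{2\lambda n'})^n\to e^{-3/2}>1/5$. Its variance is at most $1/n'$, because the corresponding indicators are negatively correlated. At these sites $\htau_\eta=1/2$ whenever $B=1$. Hence, with probability tending to $1$,
\[
\PEHE(\htau_\eta)\ge\frac15\cdot\frac1\lambda\cdot\frac14=\frac1{20\lambda},
\]
which is the stated lower bound in both cases.

With probability tending to $1$ there are at least $k$ treated samples. The controls then have $D_{i,k}=0$, because $\phi_0$ is constant. In case (b), the limit of $\Gamma_k$ is thus at most
\[
\PP\big(\Poi(\lambda/2)<k\big)\le2^k\,\EE\,2^{-\Poi(\lambda/2)}=2^ke^{-\lambda/4}<\xi .
\]
In case (c), a given site has no control sample with probability at most $e^{-\lambda/2}=n^{-2}$. With probability tending to $1$ every site holds a control, so $\bar D=0$ and $M=M_2=0$. \qed

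\begin{thebibliography}{99}
\bibitem{ai} A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 2006.
\bibitem{ght} Z. Gao, T. Hastie and R. Tibshirani. Assessment of heterogeneous treatment effect estimation accuracy via matching. arXiv:2003.03881, 2020.
\bibitem{good} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 1953.
\bibitem{gkk} L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. \emph{IEEE Transactions on Information Theory}, 2017.
\bibitem{hou} S. Hou, P. Kassraie, A. Kratsios, A. Krause and J. Rothfuss. Instance-dependent generalization bounds via optimal transport. \emph{JMLR}, 2023.
\bibitem{hkz} D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 2012.
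\bibitem{joh16} F. Johansson, U. Shalit and D. Sontag. Learning representations for counterfactual inference. \emph{ICML}, 2016.
\bibitem{joh22} F. Johansson, U. Shalit, N. Kallus and D. Sontag. Generalization bounds and representation learning for estimation of potential outcomes and causal effects. \emph{JMLR}, 2022.
\bibitem{kunzel} S. K\"unzel, J. Sekhon, P. Bickel and B. Yu. Metalearners for estimating heterogeneous treatment effects using machine learning. \emph{PNAS}, 2019.
\bibitem{ls} A. Lacombe and M. Sebag. Asymmetrical latent representation for individual treatment effect modeling. arXiv:2501.14006, 2025.
\bibitem{mate} F. Liu, B. Cui and Y. Yang. Assessing conditional average treatment effect estimates via matching. arXiv:2612.07036, 2026.
\bibitem{lb} U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. \emph{JMLR}, 2004.
\bibitem{maurer} A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.
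\bibitem{pairnet} L. Nagalapatti, P. Singhal, A. Ghosh and S. Sarawagi. PairNet: training with observed pairs to estimate individual treatment effect. arXiv:2406.03864, 2024.
\bibitem{rubin} D. Rubin. Causal inference using potential outcomes. \emph{JASA}, 2005.
\bibitem{shalit} U. Shalit, F. Johansson and D. Sontag. Estimating individual treatment effect: generalization bounds and algorithms. \emph{ICML}, 2017.
\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 1982.
\bibitem{vc} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 1971.
\bibitem{xm} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning}, 2012.
\end{thebibliography}

\end{document}
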